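\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\tc{{\mathsf{TC}}}
\def\rc{{\mathsf{RC}}}
\DeclareMathOperator{\dist}{dist}

\title[Motion without prediction and the cost of memory]{Autonomous motion without prediction, reaction mechanisms and the cost of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Farber, Kurz and Pillin proved that the complexity of motion planning in a bundle $p:E\to B$ of configuration spaces remains equal to the parametrised topological complexity $\tc[p]$ when the environment moves, provided that its motion is known in advance. We remove this proviso. For every Hurewicz fibration, $\tc[p]+1$ continuous rules, one of which is selected at the start, suffice to reach a moving target using only past and present observations. For smooth bundles without boundary we then require the rules to be locally Lipschitz reaction mechanisms with $m$ real memory variables, which approach the target locally uniformly; speeds are not restricted. For $m\ge2$ the resulting complexity lies between $\tc[p]$ and $\tc[p]+6\dim E/m$, and it equals $\tc[p]$ for $m\ge 4\dim E+2$. Examples show that the constant $6$ cannot be lowered below $1/1100$, and that for $m=o(\dim E)$ the complexity is unbounded even among bundles with $\tc[p]\le2$.
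\end{abstract}

\maketitle

\section{Reaching a target in an unpredictable environment}

\subsection{} Think of a team of robots which has to occupy prescribed positions among moving obstacles. The robots see the obstacles, but are not told where the obstacles will go next. The prescribed positions may move as well, if only to keep clear of the obstacles. This paper addresses two questions. How many continuous rules does a motion algorithm need in such a situation? How much does it have to remember while the robots are moving?

\subsection{} We use the model of Cohen, Farber and Weinberger \cite{CFW21,CFW22}. It consists of a fibration $p:E\to B$, in which a point $b\in B$ is a state of the environment and the fibre over $b$ consists of the states then available to the system. Put $I=[0,1]$. Let $E^2_B\subset E\times E$ be the space of pairs lying in a common fibre, and let $E^I_B\subset E^I$ be the space of paths contained in a single fibre. The {\it parametrised topological complexity} $\tc[p]$ is the least $k$ such that $E^2_B$ is covered by $k+1$ open sets over each of which the map
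$$\Pi:E^I_B\to E^2_B,\qquad \Pi(\alpha)=(\alpha(0),\alpha(1)),$$
has a continuous section. Here and in the similar definitions below, the value is $\infty$ if there is no such $k$.

\subsection{}\label{sec:fkp} Farber, Kurz and Pillin \cite{FKP} let the environment move along a path $\gamma\in B^I$. Their invariant $\widetilde\tc[p]$ is the least $k$ such that the space of triples $(\gamma,e,e')$ with $p(e)=\gamma(0)$ and $p(e')=\gamma(1)$ is covered by $k+1$ open sets, on each of which one can choose continuously a lift of $\gamma$ from $e$ to $e'$. Extending \cite{FGY}, they proved \cite[Theorem 8]{FKP} that
\begin{equation}\label{eq:fkp}
\widetilde\tc[p]=\tc[p]
\end{equation}
for locally trivial bundles over paracompact Hausdorff spaces. In this result both the choice of a rule and the resulting motion may depend on the entire path $\gamma$. For an environment with unknown future they proposed {\it reaction mechanisms}, which compute the velocity of the system from the current state and the current velocity of the environment. The number of mechanisms needed to reach a target is not determined in \cite{FKP}.

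\subsection{} We first show, by an elementary argument, that (\ref{eq:fkp}) persists when all knowledge of the future is withdrawn (Theorem \ref{thm:online}). The algorithms obtained in this way use the past, whereas a reaction mechanism retains no record of it. We therefore introduce the complexity $\rc_m[p]$ of algorithms built from locally Lipschitz reaction mechanisms with $m$ real memory variables. The main results are Theorems \ref{thm:upper} and \ref{thm:example}. The first implies that for smooth bundles of manifolds without boundary
\begin{equation}\label{eq:intro}
\tc[p]\ \le\ \rc_m[p]\ \le\ \tc[p]+\frac{6\dim E}{m},\qquad m\ge 2.
\end{equation}
The second shows that the last term cannot be omitted. In particular, for each fixed $m\ge0$ there are bundles with $\tc[p]\le2$ and $\rc_m[p]$ arbitrarily large.

\subsection{} Topological obstructions to stabilisation by a single continuous feedback are classical, see \cite{So}, and Baryshnikov \cite{Ba} studied the set on which a stabilising feedback must be discontinuous. Belabbas and Ko \cite{BK} showed that a controller with internal states cannot globally stabilise a point of a noncontractible manifold, and that it matters whether the internal states form a trivial or a twisted bundle. These results do not estimate the number of controllers in terms of the size of their memory.

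On the topological side, the relation between $\rc_0$ and $\tc$ resembles the relation between coverings of a manifold by balls and its Lusternik--Schnirelmann category. Singhof \cite{Si} proved that the latter two give the same count when the category is large relative to the dimension and connectivity. Clapp and Montejano \cite{CM} studied the discrepancy for coverings of polyhedra by contractible sets. Our lower bound has a different source: the cohomology of the free part of a finite group action on the fibre.

\section{The case when the future of the environment is unknown}\label{sec:online}

\subsection{} Throughout this section $p:E\to B$ is a Hurewicz fibration. Equivalently, $p$ has a {\it lifting function} $L$, which assigns continuously to a path $\gamma\in B^I$ and a point $e$ over $\gamma(0)$ a lift $L(e,\gamma)$ of $\gamma$ starting at $e$; see \cite[Chapter 2, \S7]{Sp}.

If $\gamma(1)$ is unknown then the target cannot be named beforehand as a point over $\gamma(1)$. We describe it by a path $\eta\in E^I$, {\it the scenario}, which is revealed as time passes. It also determines the motion $\gamma=p\circ\eta$ of the environment. A target given by a section $\sigma$ of $p$, as in \cite[\S4.8]{FKP}, corresponds to $\eta=\sigma\circ\gamma$.

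\begin{definition}
An online rule over an open set $U\subset E^2_B$ is a continuous map
$$A:\{(e,\eta)\in E\times E^I;\ (e,\eta(0))\in U\}\to E^I$$
such that $A(e,\eta)$ is a lift of $p\circ\eta$ from $e$ to $\eta(1)$, and for every $t\in I$ the point $A(e,\eta)(t)$ depends only on $e$ and $\eta|_{[0,t]}$. We denote by $\tc^{\rm on}[p]$ the least $k$ such that $E^2_B$ is covered by $k+1$ open sets admitting online rules.
\end{definition}

Thus the rule is selected at time $0$, from the two initial positions alone, and it has to succeed in every scenario.

\begin{lemma}\label{lm:fib}
The map $E^I_B\to E$, $\alpha\mapsto\alpha(1)$, is a Hurewicz fibration.
\end{lemma}

This standard fact is proved in the Appendix.

\begin{theorem}\label{thm:online}
For every Hurewicz fibration $p:E\to B$ one has
$$\tc^{\rm on}[p]=\widetilde\tc[p]=\tc[p].$$
\end{theorem}

\begin{proof}
Restriction to constant paths $\gamma$ gives $\tc[p]\le\widetilde\tc[p]$.

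To a triple $(\gamma,e,e')$ we associate, by the backward lifting used in \cite{FKP}, the scenario $\eta(t)=L(e',\overline\gamma)(1-t)$, where $\overline\gamma(t)=\gamma(1-t)$. If $A$ is an online rule over $U$ then the triples with $(e,\eta(0))\in U$ form an open set, on which $A(e,\eta)$ is a lift of $\gamma$ from $e$ to $e'$. Hence $\widetilde\tc[p]\le\tc^{\rm on}[p]$.

Finally, let $s:U\to E^I_B$ be a continuous section of $\Pi$, and let $\Lambda$ be a lifting function for the fibration of Lemma \ref{lm:fib}. Consider the stopped scenario $\eta^t(u)=\eta(\min\{u,t\})$ and put
$$\alpha_t=\Lambda\big(s(e,\eta(0)),\eta^t\big)(t)\in E^I_B,\qquad A(e,\eta)(t)=\alpha_t(t).$$
This point is a continuous function of $(e,\eta,t)$ and involves $\eta$ only through $\eta|_{[0,t]}$. The path $\alpha_t$ ends at $\eta(t)$ and lies in one fibre. Therefore $A(e,\eta)$ covers $p\circ\eta$ and ends at $\eta(1)$. It starts at $e$ because $\alpha_0=s(e,\eta(0))$. So $A$ is an online rule over $U$, and $\tc^{\rm on}[p]\le\tc[p]$.
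\end{proof}

\subsection{An explicit algorithm}\label{sec:copy} For metrisable $E$ there is a more direct formula. Let $V_0,\dots,V_k$ be an open cover of $E^2_B$ with sections $s_i$ of $\Pi$. Choose continuous functions $\beta_i:E^2_B\to I$ supported in $V_i$ such that the interiors $U_i$ of the sets $\beta_i^{-1}(1)$ cover $E^2_B$. For $y=(a,e')\in E^2_B$ put
$$H_i(y,t)=s_i(y)\big(1-(1-t)\beta_i(y)\big)\ \mbox{ if } y\in V_i,\qquad H_i(y,t)=e'\ \mbox{ otherwise}.$$
The map $H_i$ is continuous, $H_i(y,1)=e'$ for all $y$, and $H_i(y,0)=a$ for $y\in U_i$. Hence
$$A_i(e,\eta)(t)=H_i\big((a(t),\eta(t)),t\big),\qquad\mbox{where}\quad a(t)=L(e,p\circ\eta^t)(t),$$
is an online rule over $U_i$. One may view $a(t)$ as a simulated copy of the system, which avoids the obstacles and ignores the target. The past enters the algorithm only through the current position of this copy.

\section{Reaction mechanisms with memory}\label{sec:mech}

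\subsection{} From now on $p:E\to B$ is a smooth locally trivial bundle whose base and fibre are connected manifolds without boundary. We fix a Riemannian metric on $E$; our results hold for every choice. Write
$$Y=E^2_B,\qquad q:Y\to E,\quad q(e,e')=e',\qquad \Delta(e')=(e',e').$$
Following \cite[Definition 10]{FKP}, an {\it infinitesimal lifting function} for a smooth bundle $f:X\to X'$ assigns to $x\in X$ and $v\in T_{f(x)}X'$ a vector $\mathcal L(x,v)\in T_xX$ projecting to $v$.

\begin{definition}
A reaction mechanism with $m$ registers consists of an open set $Z\subset\R^m$ and a locally Lipschitz infinitesimal lifting function $\mathcal L$ for the bundle $Y\times Z\to E$, $(e,e',z)\mapsto e'$.
\end{definition}

Given a smooth scenario $\eta:[0,\infty)\to E$, the state $x(t)=(e(t),\eta(t),z(t))$ evolves according to
\begin{equation}\label{eq:ode}
\dot x(t)=\mathcal L(x(t),\dot\eta(t)).
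\end{equation}
Since $p(e(t))=p(\eta(t))$, the system is always consistent with the environment. No linearity in $\dot\eta$ is assumed, and there is no bound on speeds. For $m=0$ we recover the mechanisms of \cite{FKP}, with the target counted as part of the environment. A clock occupies one register.

\begin{definition}\label{def:rc}
A mechanism guides an open set $U\subset Y$ if there is a continuous map $z_0:U\to Z$ with the following properties.
\begin{enumerate}
\item[(a)] For every $y\in U$ and every smooth scenario with $\eta(0)=q(y)$, the solution of (\ref{eq:ode}) with $x(0)=(y,z_0(y))$ exists for all $t\ge0$.
\item[(b)] $\dist(e(t),\eta(t))\to0$ as $t\to\infty$, uniformly over all scenarios and over $y$ in any compact subset of $U$.
\end{enumerate}
The reaction complexity $\rc_m[p]$ is the least $k$ such that $Y$ is covered by $k+1$ open sets, each guided by a mechanism with $m$ registers.
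\end{definition}

We ask only for convergence because, by uniqueness of solutions, a system without memory cannot reach an equilibrium in finite time. Adding idle registers shows that $\rc_m[p]$ does not increase with $m$.

\begin{theorem}\label{thm:upper}
For a smooth bundle as above, $\rc_m[p]\ge\tc[p]$ for all $m\ge0$, and
\begin{equation}\label{eq:upper}
\rc_m[p]\ \le\ \tc[p]+\left\lfloor\frac{\dim E^2_B}{\lfloor m/2\rfloor}\right\rfloor\qquad\mbox{for all } m\ge2.
\end{equation}
In particular, $\rc_m[p]=\tc[p]$ for $m\ge2\dim E^2_B+2$. The bound (\ref{eq:upper}) is achieved by smooth mechanisms, affine in $\dot\eta$, for which $\dist(e(t),\eta(t))\le\exp(-t)$ for all $t\ge1$ in every scenario.
\end{theorem}

Since $\dim E^2_B\le2\dim E$ and $\lfloor m/2\rfloor\ge m/3$ for $m\ge 2$, this implies (\ref{eq:intro}). The proof is given in \S\ref{sec:proofupper}, after some preparations.

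\subsection{Motion near the target}\label{sec:near} Let $T^VE=\ker dp$, and let ${\rm Exp}$ be the exponential map of the fibres of $p$ with their induced metrics. For a sufficiently small smooth function $\epsilon:E\to(0,1]$ the map
$$v\mapsto({\rm Exp}_{e'}(\epsilon(e')v),e'),\qquad v\in T^V_{e'}E,\quad |v|<2,$$
is an open embedding into $Y$. We use $v$ as a coordinate on its image and put $\mathcal N=\{|v|<1\}$. This is an open neighbourhood of $\Delta(E)$, on which $\dist(e,e')\le|v|$.

Choose a metric connection $\nabla$ on $T^VE$. The equation $\nabla_{\dot\eta}v=-v$ defines an infinitesimal lifting function on $\{|v|<2\}$, affine in $\dot\eta$. Its solutions exist for all $t\ge0$ and satisfy $|v(t)|=\exp(-t)|v(0)|$. Patching it with an Ehresmann connection by a partition of unity, we get a smooth affine infinitesimal lifting function $\mathcal L_0$ for $q:Y\to E$ which is given by this equation on $\mathcal N$. Every $\mathcal L_0$-motion starting in $\mathcal N$ stays there and satisfies $\dist(e(t),\eta(t))\le\exp(-t)$.

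\subsection{} The next lemma is a form of isotopy extension with parameters.

\begin{lemma}\label{lm:iso}
Suppose that $\Pi$ has a continuous section over an open set $V\subset Y$. Then there are diffeomorphisms $\Phi_{a,s}:Y\to Y$, depending smoothly on $(a,s)\in V\times\R$, such that
$$q\circ\Phi_{a,s}=q,\qquad \Phi_{a,s}={\rm id}\ \mbox{ for } s\ge1,\qquad \Phi_{a,0}(\Delta q(a))=a.$$
\end{lemma}

\begin{proof}
The section gives a continuous map $h:V\times\R\to Y$ with $qh(a,s)=q(a)$, such that $h(a,s)=a$ for $s\le1/3$ and $h(a,s)=\Delta q(a)$ for $s\ge2/3$. It is a section of a smooth bundle induced from $q$, so it can be made smooth without changing it for $s\notin(1/4,3/4)$; see \cite[\S6.7]{St}.

The graph of $h$ is then a closed submanifold of $V\times\R\times Y$. Extend $\partial h/\partial s$ from the graph to a smooth family of vector fields $\chi_{a,s}$ on $Y$ tangent to the fibres of $q$. After multiplication by a cut-off function, $\chi_{a,s}(y)$ vanishes unless $s\in[0,1]$ and $y$ is within distance $1$ of $h(a,s)$ in a fixed complete Riemannian metric on $Y$. For each $a$ this time-dependent field has compact support. Let $\Phi_{a,s}$ be its flow from time $1$ to time $s$. The first two properties are clear, and the third holds because $s\mapsto h(a,s)$ is an integral curve.
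\end{proof}

We also need two facts about open covers, both proved in the Appendix. The first says that a point of a manifold can be stored approximately in few registers, at the price of using several encodings. It rests on the classical splitting of a complex into groups of skeleta, used for instance in \cite[Proposition 4.10]{FO}. The second is well known, compare \cite[Lemma 5.2]{FO}.

\begin{lemma}\label{lm:code}
Let $Y$ be a smooth manifold, $\mathcal O\subset Y\times Y$ an open neighbourhood of the diagonal, and $c\ge1$ an integer. Then $Y$ is covered by $\lfloor\dim Y/c\rfloor+1$ open sets $\Omega_j$ for which there exist open sets $W_j\subset\R^{2c-1}$, continuous maps $\kappa_j:\Omega_j\to W_j$ and smooth maps $\pi_j:W_j\to Y$ with $(\pi_j\kappa_j(y),y)\in\mathcal O$ for all $y\in\Omega_j$.
\end{lemma}

\begin{lemma}\label{lm:mix}
Let a finite group, possibly trivial, act on a metrisable space with invariant open covers $U_0,\dots,U_a$ and $V_0,\dots,V_b$. Then the space is covered by $a+b+1$ sets, each of which is a finite disjoint union of invariant open subsets of the intersections $U_i\cap V_j$.
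\end{lemma}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}
Suppose that $U$ is guided by a mechanism $\mathcal L$. For constant scenarios, (\ref{eq:ode}) describes the flow of the locally Lipschitz vector field $\mathcal L(\cdot,0)$ on $Y\times Z$. By Definition \ref{def:rc}(b), all trajectories starting in a given compact subset of $U$ lie in $\mathcal N\times Z$ from some time on. A partition of unity gives a continuous function $T:U\to[0,\infty)$ such that the trajectory of $(y,z_0(y))$ lies in $\mathcal N\times Z$ at time $T(y)$. Follow $e(t)$ up to this time and then shrink the coordinate $v$ linearly to $0$. This is a continuous section of $\Pi$ over $U$. Hence $\tc[p]\le\rc_m[p]$.

To prove (\ref{eq:upper}) we may assume that $k=\tc[p]$ is finite and that $m=2c$. Let $V_0,\dots,V_k$ be an open cover of $Y$ with sections of $\Pi$, and let $\Phi^i_{a,s}$ be given by Lemma \ref{lm:iso}. Choose an open cover $U_0,\dots,U_k$ with $\overline U_i\subset V_i$. The set
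$$\mathcal O_i=\{(a,y)\in V_i\times Y;\ (\Phi^i_{a,0})^{-1}(y)\in\mathcal N\}$$
is open and contains $(a,a)$ for all $a\in V_i$. Therefore
$$\mathcal O=\bigcap_{i=0}^k\Big(\mathcal O_i\cup\big(Y\times(Y-\overline U_i)\big)\Big)$$
is an open neighbourhood of the diagonal of $Y\times Y$. Apply Lemma \ref{lm:code} to it.

We construct a mechanism guiding $U_i\cap\Omega_j$. Put $Z=\pi_j^{-1}(V_i)\times\R\subset\R^{m}$. On $Y\times Z$, with coordinates $(y,\zeta,s)$, consider the mechanism which moves $y$ by $\mathcal L_0$ and has $\dot\zeta=0$, $\dot s=1$. Let $\mathcal L$ be its image under the diffeomorphism
$$\Psi(y,\zeta,s)=\big(\Phi^i_{\pi_j(\zeta),s}(y),\zeta,s\big).$$
As $\Psi$ commutes with the projection to $E$, this is again a smooth mechanism, affine in $\dot\eta$. For $y\in U_i\cap\Omega_j$ put $z_0(y)=(\kappa_j(y),0)$ and $a=\pi_j\kappa_j(y)$. Since $(a,y)\in\mathcal O$ and $y\in U_i$, we have $(a,y)\in\mathcal O_i$. In particular $z_0(y)\in Z$. The $Y$-component of the motion starting at $(y,z_0(y))$ is
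$$t\mapsto\Phi^i_{a,t}(\tilde y(t)),$$
where $\tilde y(t)$ is the $\mathcal L_0$-motion starting at $(\Phi^i_{a,0})^{-1}(y)\in\mathcal N$. It exists for all $t\ge0$ and coincides with $\tilde y(t)$ for $t\ge1$. By \S\ref{sec:near}, $\mathcal L$ guides $U_i\cap\Omega_j$ with the stated estimate.

An open subset of a guided set is guided. So is a finite disjoint union of guided open sets: move their register sets by diffeomorphisms into disjoint balls of $\R^m$, and take the union of the mechanisms. Lemma \ref{lm:mix}, applied to the covers $\{U_i\}$ and $\{\Omega_j\}$, now gives (\ref{eq:upper}). \qed

\begin{example}{\rm
For $a\ge1$ point robots and $b\ge2$ point obstacles in $\R^d$, the number $\tc[p]$ equals $2a+b-1$ for odd $d\ge3$ and $2a+b-2$ for even $d\ge2$, see \cite{CFW21,CFW22}. Here $\dim E^2_B=d(2a+b)$. Hence $\rc_m[p]$ has these same values for all $m\ge 2d(2a+b)+2$.
}\end{example}

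\section{Example: bundles for which memory is indispensable}\label{sec:example}

This section constructs bundles with small $\tc[p]$ and large $\rc_m[p]$. Their fibre carries an action of a finite group and contains a product of spheres on which the stabilisers are trivial. This product can be contracted equivariantly, but is essential in the free part of the action. We fix integers $\ell,r\ge1$.

\subsection{The building block} For $w\in\C$ put
$$\Theta(w)=\{\zeta\in\C;\ |\zeta|=1,\ {\rm Im}(w\overline\zeta)=0\}.$$
Thus $\Theta(w)=\{\pm w/|w|\}$ for $w\ne0$, while $\Theta(0)$ is the unit circle. Write the points of $\C\times(\C\times\R)^\ell$ as $(w,y_1,\dots,y_\ell)$, where $y_j=(\zeta_j,h_j)$. Consider the open set
$$Q=\{(w,y_1,\dots,y_\ell);\ y_j\notin\Theta(w)\times\{0\}\mbox{ for all }j\}\subset\R^{3\ell+2}.$$
It is invariant under the involution $\tau$ which changes the sign of $w$. It contains the origin and the product of spheres
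$$\Sigma=\{w=1,\ |y_1|=\dots=|y_\ell|=2\}\cong(S^2)^\ell.$$
An invariant open subset of $Q$ will be called {\it categorical} if its inclusion into $Q$ is equivariantly homotopic to the constant map to the origin. This property passes to invariant open subsets and to disjoint unions.

\begin{lemma}\label{lm:block}
There is a cover of $Q$ by categorical sets $O_0,\dots,O_\ell$ with $\Sigma\cup\{0\}\subset O_0$.
\end{lemma}

\begin{proof}
For each $j$ the two invariant open sets
$$Q_j^{\pm}=\{x\in Q;\ \pm h_j>0\ \mbox{ or }\ \zeta_j\notin\Theta(w)\}$$
cover $Q$. For any choice of signs $\epsilon_j=\pm1$ the intersection $Q_1^{\epsilon_1}\cap\dots\cap Q_\ell^{\epsilon_\ell}$ is categorical. Indeed, move each $h_j$ linearly to $\epsilon_j$, then move $w$ and all $\zeta_j$ linearly to $0$, and finally move all $h_j$ to $0$. Applying Lemma \ref{lm:mix} repeatedly we obtain a categorical cover $O'_0,\dots,O'_\ell$, which we number so that $0\in O_0'$.

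Next, the open set $S=\{{\rm Re}\,w>0,\ |y_j|>1\mbox{ for all }j\}$ contracts in $Q$ to the origin. For $j=1,\dots,\ell$ in turn, first move $w$ linearly to $\sqrt{-1}\,\zeta_j$, and then shrink $y_j$ linearly to $0$ keeping $w$ fixed. A vector $y_{j'}$ of norm different from $1$ satisfies its constraint for every $w$, so only the shrinking vector needs attention. If $\lambda\zeta_j\in\Theta(\sqrt{-1}\,\zeta_j)$ for some $\lambda\in I$, then both $\lambda|\zeta_j|=1$ and $\lambda|\zeta_j|^2=0$, which is impossible. At the end move $w$ to $0$.

Since $S\cap\tau S=\emptyset$, this contraction extends to an equivariant contraction $H$ of $S\cup\tau S$. Take an invariant continuous function $\beta:Q\to I$ supported in $S\cup\tau S$ and equal to $1$ on $\Sigma$. Define $\phi(x)=H(x,\beta(x))$ on $S\cup\tau S$ and $\phi(x)=x$ elsewhere. Then $\phi:Q\to Q$ is equivariantly homotopic to the identity and maps $\Sigma\cup\{0\}$ to $0$. The sets $O_i=\phi^{-1}(O'_i)$ are as required.
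\end{proof}

\subsection{The bundle} Our fibre is the polyhedral product
$$F=\{(x_1,\dots,x_r)\in Q^r;\ x_\alpha\notin O_0\mbox{ for at most one index }\alpha\}.$$
It is an open subset of $\R^n$, where $n=r(3\ell+2)$, and the group $G=(\Z/2)^r$ acts on it coordinatewise. For $R\ge1$ let $G$ act on $P=(S^R)^r$ by the antipodal maps of the factors, and put
\begin{equation}\label{eq:bundle}
p:E=P\times_GF\to B=P/G=(\R P^R)^r,\qquad\dim E=rR+n.
\end{equation}

\begin{theorem}\label{thm:example}
The bundle (\ref{eq:bundle}) has connected fibre and satisfies:
\begin{enumerate}
\item[(a)] $\tc[p]\le2\ell$;
\item[(b)] $\rc_m[p]\ge r\ell$ for every $m\ge0$ such that $R\ge(2^r-1)\,r\ell\,(n+m+1)$.
\end{enumerate}
\end{theorem}

Part (b) is proved in \S\ref{sec:lower}.

\begin{proof}[Proof of (a)]
We cover $F$ by $\ell+1$ invariant open sets which contract $G$-equivariantly in $F$ to the origin; this also shows that $F$ is connected. The first set is $F_0=O_0^r$. We contract its coordinates one after another. Since $0\in O_0$, at most one coordinate is outside $O_0$ at any moment.

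Let $\delta:Q\to\R$ be the Euclidean distance to $\R^{3\ell+2}-O_0$, an invariant function. The sets
$$N_\alpha=\{x\in F;\ \delta(x_\alpha)<\delta(x_{\alpha'})\mbox{ for all }\alpha'\ne\alpha\},\qquad\alpha=1,\dots,r,$$
are open, invariant and pairwise disjoint. A point $x\in F$ with $x_\alpha\notin O_0$ lies in $N_\alpha$. On $N_\alpha$ all coordinates other than $x_\alpha$ lie in $O_0$. For $i=1,\dots,\ell$ put
$$F_i=\bigsqcup_{\alpha=1}^r\{x\in N_\alpha;\ x_\alpha\in O_i\}.$$
Then $F=F_0\cup\dots\cup F_\ell$. Contracting the coordinate $x_\alpha$ on the $\alpha$-th piece deforms $F_i$ equivariantly, within $F$, into $F_0$. So each $F_i$ contracts as claimed.

Apply Lemma \ref{lm:mix} to the covers $\{F_i\times F\}$ and $\{F\times F_j\}$ of $F\times F$ with the diagonal action. We obtain $2\ell+1$ invariant open sets, on each of which $x$ is joined to $x'$, through the origin, by a path depending continuously and equivariantly on $(x,x')$. As in \cite[Theorem 3.4]{FO}, these paths induce sections of $\Pi$ over $2\ell+1$ open sets covering $E^2_B=P\times_G(F\times F)$.
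\end{proof}

\section{A lower bound for the number of reaction mechanisms}\label{sec:lower}

Here we prove Theorem \ref{thm:example}(b). The key point is that distinct solutions of a Lipschitz differential equation never meet, so a mechanism deforms whole configurations of points. We combine this with two standard tools of equivariant topology: pushing classes forward from the fixed set, as in the localisation theorem \cite[Chapter III]{tD}, and the Euler class argument behind Borsuk--Ulam theorems, compare \cite{FH}. All cohomology has coefficients in $\Z/2$.

\subsection{} Put $N=r\ell$ and suppose, contrary to (b), that $Y$ is covered by open sets $U_1,\dots,U_N$, each guided by a mechanism with $m$ registers. Let $D\subset O_0$ be an open ball centred at the origin. Then $E_D=P\times_GD^r$ is an open neighbourhood in $E$ of the image of the section $o:B\to E$, $o([u])=[u,0]$. Put
$$X=\Sigma^r\cong(S^2)^N\subset F,\qquad K=\{[u,x];\ u\in P,\ x\in X\}\subset E.$$
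Choose a partition of unity $\mu_1,\dots,\mu_N$ on the compact space $K$ such that $(e,o(p(e)))\in U_i$ for all $e$ in the support $K_i$ of $\mu_i$.

\begin{lemma}\label{lm:inj}
For each $i$ there is a homotopy $\phi^i_s:K_i\to E\times\R^m$, $s\in I$, consisting of injective maps over $B$, such that $\phi^i_0(e)=(e,0)$ and $\phi^i_1(K_i)\subset E_D\times\R^m$.
\end{lemma}

\begin{proof}
For $e\in K_i$ let $b=p(e)$. First move $(e,0)$ linearly to $(e,z_0(e,o(b)))$. Then follow the components $(e(t),z(t))$ of the motion produced by the $i$-th mechanism in the constant scenario $\eta\equiv o(b)$. This motion is given by the flow of the locally Lipschitz field $\mathcal L(\cdot,0)$. So it is continuous in $(e,t)$ and stays over $b$, and distinct points over $b$ remain distinct. As $K_i$ and $o(B)$ are compact, Definition \ref{def:rc}(b) gives a time at which $e(t)\in E_D$ for all $e\in K_i$. We stop at this time.
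\end{proof}

\subsection{Classes on a configuration space} Let $P_b\subset P$ denote the orbit corresponding to $b\in B$. Let $\xi$ be the vector bundle over $B$ whose fibre over $b$ is the space of real functions on $P_b$ modulo constants. It is the sum of the $2^r-1$ line bundles associated with the nontrivial characters of $G$. Its top Stiefel--Whitney class $\omega$ is therefore the product of all nonzero linear forms in
$$H^*(B)=\Z/2[t_1,\dots,t_r]/(t_1^{R+1},\dots,t_r^{R+1}).$$
This ring agrees with the polynomial ring in degrees up to $R$, so the assumption on $R$ gives
\begin{equation}\label{eq:omega}
\omega^{N(n+m+1)}\ne0.
\end{equation}

Let $\mathbf C$ be the space of pairs $(b,f)$, where $b\in B$ and $f:P_b\to p^{-1}(b)\times\R^m$ is an injective map. Let $\mathbf C_D\subset\mathbf C$ be the open subset on which $f$ takes values in $E_D\times\R^m$. The points of $X$ have trivial stabilisers, so there is a map
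$$\iota:B\times X\to\mathbf C,\qquad\iota(b,x)=\big(b,\ u\mapsto([u,x],0)\big).$$

\begin{lemma}\label{lm:classes}
There are classes $\hat v_1,\dots,\hat v_N\in H^*(\mathbf C)$ which vanish on $\mathbf C_D$ and satisfy
$$\iota^*(\hat v_1\cdots\hat v_N)=\omega^{N(n+m)}\times\theta,$$
where $\theta$ is the nonzero element of $H^{2N}(X)$.
\end{lemma}

\begin{proof}
Write $x_\alpha=(w_\alpha,y_{\alpha1},\dots,y_{\alpha\ell})$. The points of $F$ with trivial stabiliser form the open set $F^\circ=\{w_1\cdots w_r\ne0\}$. By the definition of $Q$, the $N$ maps
$$F^\circ\to\R^3-\{0\},\qquad x\mapsto y_{\alpha j}-(w_\alpha/|w_\alpha|,0),$$
are well defined. Pulling back the generator of $H^2(\R^3-\{0\})$ gives classes $v_1,\dots,v_N\in H^2(F^\circ)$. On $X$ the maps are $y_{\alpha j}-(1,0)$ with $|y_{\alpha j}|=2$. Hence the classes restrict to the generators of the $N$ sphere factors, and $(v_1\cdots v_N)|_X=\theta$. On $F^\circ\cap D^r$ each map factors through $D\cap\{w\ne0\}\simeq S^1$, so every $v_i$ vanishes there.

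Let $G$ act trivially on $\R^m$, and let $C$ be the manifold of injective maps $c:G\to F\times\R^m$, with the action $(gc)(g')=g\,c(g^{-1}g')$. Then $\mathbf C=P\times_GC$, the class $[u,c]$ corresponding to the map $f(gu)=[u,c(g)]$. (Recall that $g=g^{-1}$ in $G$.) The fixed points of $C$ are the injective equivariant maps $g\mapsto(gx,z)$. Thus $C^G=F^\circ\times\R^m$, and we obtain a closed smooth embedding
$$J:B\times F^\circ\times\R^m\to\mathbf C,$$
whose restriction to $B\times X\times\{0\}$ is $\iota$.

The manifold $C$ is open in the representation ${\rm Map}(G,\R^n\times\R^m)$. The substitution $\tilde c(g)=g^{-1}c(g)$ identifies this with the sum of $n+m$ copies of the regular representation. Hence the normal bundle of $J$ is the pullback of $\xi^{\oplus(n+m)}$.

Let $J_!$ be the Gysin homomorphism, that is, the Thom isomorphism onto $H^*(\mathbf C,\mathbf C-{\rm im}\,J)$ followed by the natural map to $H^*(\mathbf C)$. Put $\hat v_i=J_!(1\times v_i\times1)$. The map $J_!$ commutes with restriction to open subsets of $\mathbf C$, and $J^{-1}(\mathbf C_D)=B\times(F^\circ\cap D^r)\times\R^m$. So $\hat v_i$ vanishes on $\mathbf C_D$. Finally, $J^*J_!$ is multiplication by the top Stiefel--Whitney class of the normal bundle. Therefore $\iota^*\hat v_i=\omega^{n+m}\times(v_i|_X)$, and the formula follows.
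\end{proof}

\subsection{Proof of Theorem \ref{thm:example}(b)} For $i=1,\dots,N$ consider the open set
$$A_i=\{(b,x)\in B\times X;\ \mu_i([u,x])>0\mbox{ for all }u\in P_b\}.$$
By Lemma \ref{lm:inj}, the injective maps $u\mapsto\phi^i_s([u,x])$ define a homotopy in $\mathbf C$ from $\iota|_{A_i}$ to a map into $\mathbf C_D$. Hence $\iota^*\hat v_i$ vanishes on $A_i$.

Let $A_0\subset B\times X$ be the open set of pairs $(b,x)$ for which the function
$$P_b\to\R^N,\qquad u\mapsto\big(\mu_1([u,x]),\dots,\mu_N([u,x])\big),$$
is not constant. This function defines a nowhere zero section of the pullback of $\xi^{\oplus N}$ to $A_0$. Hence $\omega^N\times1$ vanishes on $A_0$.

If $(b,x)\notin A_0$ then the function is constant and its components add up to $1$, so $(b,x)\in A_i$ for some $i\ge1$. Thus $A_0,\dots,A_N$ cover $B\times X$. A product of classes which vanish on the respective members of an open cover is zero, and so by Lemma \ref{lm:classes}
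$$0=(\omega^N\times1)\cdot\iota^*(\hat v_1\cdots\hat v_N)=\omega^{N(n+m+1)}\times\theta.$$
By the K\"unneth formula this contradicts (\ref{eq:omega}). \qed

\subsection{Conclusions} Comparing Theorems \ref{thm:upper} and \ref{thm:example}, we see that the critical amount of memory is linear in $\dim E$.

\begin{corollary}\label{cor:final}
Consider smooth bundles as in \S\ref{sec:mech}, and let $m(d)$ be a sequence of nonnegative integers.
\begin{enumerate}
\item[(a)] If $\epsilon>0$ and $m(d)\ge\max\{2,\epsilon d\}$ for all $d$, then $\rc_{m(\dim E)}[p]\le\tc[p]+6/\epsilon$ for every bundle.
\item[(b)] If $m(d)/d\to0$, then $\rc_{m(\dim E)}[p]$ is unbounded on the class of bundles with $\tc[p]\le2$.
\item[(c)] For all integers $1\le\ell\le m$ there is a bundle with $\dim E\le1100\,\ell m$, $\tc[p]\le2\ell$ and $\rc_m[p]\ge3\ell$. In particular, the constant $6$ in (\ref{eq:intro}) cannot be replaced by one smaller than $1/1100$.
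\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from (\ref{eq:intro}). For (b), take $\ell=1$ and any $r$ in Theorem \ref{thm:example}. Since $m(rR+5r)/R\to0$ as $R\to\infty$, the condition on $R$ holds for all large $R$, and then $\rc_{m(\dim E)}[p]\ge r$. For (c), take $r=3$ and $R=21\ell(9\ell+m+7)\le357\ell m$. Then $\dim E=3R+9\ell+6\le1086\,\ell m$.
\end{proof}

The lower bound used only constant scenarios. The extra mechanisms are thus forced by the lack of memory, and they would be needed even with a perfect forecast. The bound concerns registers with values in $\R^m$, independently of the environment. It does not apply to the simulated copy of \S\ref{sec:copy}, whose states form the bundle $p$ itself; compare the role of twisted controllers in \cite{BK}.

\section{Appendix: Proofs of Lemmas \ref{lm:fib}, \ref{lm:code} and \ref{lm:mix}}

\begin{proof}[Proof of Lemma \ref{lm:fib}]
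Let $X$ be any space, and let $f:X\to E^I_B$ and $H:X\times I\to E$ be continuous maps with $H(x,0)=f(x)(1)$. Put $\Gamma=(I\times\{0\})\cup(\{1\}\times I)\subset I^2$. The map $X\times I^2\to B$, $(x,s,t)\mapsto pH(x,t)$, has a lift over $X\times\Gamma$, equal to $f(x)(s)$ for $t=0$ and to $H(x,t)$ for $s=1$. The pair $(I^2,\Gamma)$ is homeomorphic to $(I^2,I\times\{0\})$, so this lift extends to $X\times I^2$. Viewed as a map $X\times I\to E^I_B$, the extension is a lift of $H$ starting at $f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:code}]
Triangulate $Y$ so finely that $\sigma\times\sigma\subset\mathcal O$ for every closed simplex $\sigma$. For $0\le j\le\lfloor\dim Y/c\rfloor$ let $Y_j$ be the full subcomplex of the barycentric subdivision spanned by the barycentres of the simplices with $jc\le\dim\sigma<(j+1)c$. Then $\dim Y_j\le c-1$. Let $\Omega_j$ be the union of the open stars of the vertices of $Y_j$ in the subdivision. These sets cover $Y$. Discarding the barycentric coordinates at all other vertices and normalising gives a continuous map $\kappa_j:\Omega_j\to Y_j$. The points $y$ and $\kappa_j(y)$ lie in a common closed simplex $\sigma$.

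A countable locally finite complex of dimension at most $c-1$ embeds as a closed subset of $\R^{2c-1}$, see \cite[Chapter 3, \S2]{Sp}. Regard $Y_j$ as such a subset. Since $Y$ is an absolute neighbourhood retract, the inclusion $Y_j\to Y$ extends to a continuous map $\pi'_j:W_j\to Y$ on an open neighbourhood $W_j$ of $Y_j$.

Fix a Riemannian metric on $Y$. By compactness, for each $\sigma$ there is $\delta_\sigma>0$ such that $(a,y)\in\mathcal O$ whenever $y\in\sigma$ and $\dist(a,\sigma)<\delta_\sigma$. The closed sets $Y_j\cap\sigma$ form a locally finite family in $W_j$. So there is a positive continuous function $\delta$ on $W_j$ with $\delta\le\delta_\sigma$ on each $Y_j\cap\sigma$. Any smooth $\delta$-approximation $\pi_j$ of $\pi'_j$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:mix}]
Take invariant partitions of unity $\{f_i\}$ and $\{g_j\}$ subordinate to the two covers. For a point $x$, cut $[0,1]$ into consecutive open intervals $I_i(x)$ of lengths $f_i(x)$, and also into consecutive open intervals $I'_j(x)$ of lengths $g_j(x)$. The sets
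$$A_{ij}=\{x;\ I_i(x)\cap I'_j(x)\ne\emptyset\}\subset U_i\cap V_j$$
are open and invariant, and they cover the space. If $i<i'$ and $j>j'$ then $A_{ij}\cap A_{i'j'}=\emptyset$, since a point of $I_i(x)\cap I'_j(x)$ would be both smaller and larger than a point of $I_{i'}(x)\cap I'_{j'}(x)$. The unions $\bigsqcup_{i+j=k}A_{ij}$, where $k=0,\dots,a+b$, form the required cover.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} Y. Baryshnikov, \textit{Topological perplexity of feedback stabilization}, J. Appl. Comput. Topol. 7 (2023), 75--87.

\bibitem{BK} M.-A. Belabbas and J. Ko, \textit{Dynamic global feedback stabilization: why do the twist?}, arXiv:2404.18380.

\bibitem{CM} M. Clapp and L. Montejano, \textit{Lusternik--Schnirelmann category and minimal coverings with contractible sets}, Manuscripta Math. 58 (1987), 37--45.

\bibitem{CFW21} D.C. Cohen, M. Farber and S. Weinberger, \textit{Topology of parametrized motion planning algorithms}, SIAM J. Appl. Algebra Geom. 5 (2021), 229--249.

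\bibitem{CFW22} D.C. Cohen, M. Farber and S. Weinberger, \textit{Parametrized topological complexity of collision-free motion planning in the plane}, Ann. Math. Artif. Intell. 90 (2022), 999--1015.

\bibitem{tD} T. tom Dieck, \textit{Transformation groups}, de Gruyter, Berlin, 1987.

\bibitem{FH} E. Fadell and S. Husseini, \textit{An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems}, Ergodic Theory Dynam. Systems 8$^*$ (1988), 73--85.

\bibitem{FGY} M. Farber, M. Grant and S. Yuzvinsky, \textit{Topological complexity of collision free motion planning algorithms in the presence of multiple moving obstacles}, Contemp. Math. 438 (2007), 75--83.

\bibitem{FKP} M. Farber, S. Kurz and M. Pillin, \textit{Autonomous motion in changing environment, fibrations and reaction mechanisms}, arXiv:2511.11042, version of 24 June 2026.

\bibitem{FO} M. Farber and J. Oprea, \textit{Sequential parametrized topological complexity and related invariants}, arXiv:2209.01990.

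\bibitem{Si} W. Singhof, \textit{Minimal coverings of manifolds with balls}, Manuscripta Math. 29 (1979), 385--415.

\bibitem{So} E.D. Sontag, \textit{Stability and stabilization: discontinuities and the effect of disturbances}, arXiv:math/9902026.

\bibitem{Sp} E.H. Spanier, \textit{Algebraic topology}, Springer-Verlag, New York, 1995.

\bibitem{St} N. Steenrod, \textit{The topology of fibre bundles}, Princeton University Press, 1951.

\end{thebibliography}
\end{document}
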